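\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A temperature theorem for the two-graphs Moran process:\\ advantageous mutants on regular graphs of degree $\omega(\log^2 n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-graphs Moran process of Melissourgos, Nikoletseas, Raptopoulos and Spirakis, mutants of fitness $r$ and residents of fitness $1$ compete for $n$ nodes, and each type reproduces along its own graph. We determine the fixation probability up to an additive $o(1)$ for every constant $r>1$, every strongly connected weighted resident digraph, and every connected regular undirected mutant graph of degree $\omega(\log^2 n)$. It is the survival probability of a branching process that depends on the resident graph only through its temperatures. No expansion is assumed, and the two graphs need not be related.

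We then consider the game in which each type chooses its graph, again for constant $r>1$. Every mutant graph as above guarantees fixation probability at least $1-1/r-o(1)$, and we characterize the residents' asymptotic best responses to it. Paired with any connected regular resident graph whose degree tends to infinity, it forms an asymptotic pure Nash equilibrium. No regular mutant graph of bounded degree has this guarantee. We also show that the clique, which was conjectured to be a dominant strategy for the mutants, can be beaten by a constant margin.

Finally, for the same class of instances, we obtain a deterministic polynomial-time approximation scheme for the fixation probability.
\end{abstract}

\section{Introduction}

The Moran process \cite{M58} describes a mutant that tries to take over a population of residents. In a large well-mixed population, a single mutant of relative fitness $r>1$ succeeds with probability about $1-1/r$. Lieberman, Hauert and Nowak \cite{L05} placed the population on a graph. Their Isothermal Theorem says that the answer is unchanged if all nodes have the same \emph{temperature}, that is, the same total incoming weight.

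Melissourgos, Nikoletseas, Raptopoulos and Spirakis \cite{MNRS} observed that a mutation may also change where offspring can go, and gave each type its own graph. This turns the process into a constant-sum game whose strategies are graphs. They asked for the pure Nash equilibria of this game when $r$ is fixed and $n\to\infty$, and for the best responses to a given graph. They conjectured that the clique is a dominant strategy for the mutants.

These questions require control of the fixation probability when the two graphs are unrelated. The usual comparison with a birth-death chain does not provide it. The boundary of a mutant set can be tiny in the mutant graph and huge in the resident graph, so the number of mutants can have a strong negative drift although $r>1$.

In this work we give an asymptotic formula for the fixation probability. It holds for constant $r>1$ and \emph{all} strongly connected resident graphs, provided that the mutant graph is connected, undirected and regular of degree $\omega(\log^2 n)$. We then apply it to each of the three questions.

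\medskip
\noindent\textbf{A motivating example.} Arrange $n$ cells on a ring, and let a mutant cell reproduce only onto the cells within distance $\log^3 n$. The residents know this and may design their own connections freely. They can, for instance, send most of their offspring to a few arcs of the ring. These arcs then act as firewalls, in which a mutant dies much faster than it reproduces. A mutant that reproduces along the clique would jump over them, but our mutant has to cross each one. Can the residents exploit this? We show that asymptotically they cannot. No design brings the fixation probability below $1-1/r-o(1)$.

\section{Definitions}\label{sec:def}

Let $V$ be a set of $n$ nodes. The \emph{resident graph} $G_R$ and the \emph{mutant graph} $G_M$ are strongly connected loopless digraphs on $V$. Their weight matrices $(w_{ij})$ and $M=(m_{ij})$ are nonnegative, with all row sums equal to $1$. An \emph{undirected graph} is a connected simple graph in which each edge leaving $i$ has weight $1/\deg(i)$. A \emph{regular graph} is always undirected in this sense. So if $G_M$ is $d$-regular, then $M$ is symmetric with entries in $\{0,1/d\}$.

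In each step, a node is selected with probability proportional to its fitness, which is $r$ for a mutant and $1$ for a resident. It passes its type to an out-neighbour, drawn according to the weights in the graph of that type. Let $f(S)$ be the probability that the mutant set eventually equals $V$ when it starts as $S$. The \emph{fixation probability} is
\[
f=f(G_R,G_M;r)=\frac1n\sum_{j\in V}f(\{j\}).
\]
The \emph{temperature} of node $j$ is $T_j=\sum_i w_{ij}$. Thus $T_j>0$ and $\sum_jT_j=n$. We call $G_R$ \emph{isothermal} if $T_j=1$ for all $j$.

As in \cite{DGRS16}, we work in continuous time, which does not change $f(S)$. For each ordered pair $(i,j)$, \emph{mutant arrows} $i\to j$ appear at rate $rm_{ij}$ and \emph{resident arrows} $i\to j$ at rate $w_{ij}$, according to independent Poisson processes. If $i$ has the type of the arrow when it appears, then $j$ receives that type. Otherwise nothing happens. We write $S_t$ for the mutant set at time $t$. The process is \emph{monotone}: if two copies use the same arrows and $S_0\subseteq S_0'$, then $S_t\subseteq S'_t$ for all $t$.

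For $h\ge0$, define $F_h:[0,1]^V\to[0,1]^V$ by
\[
F_h(u)_j=\frac{r(Mu)_j+h}{r(Mu)_j+h+T_j}.
\]
This map is continuous and order preserving. Its iterates from the all-ones vector therefore decrease to its largest fixed point $s^h$, and every $u$ with $u\le F_h(u)$ satisfies $u\le s^h$. We call $s=s^0$ the \emph{survival vector}, and put $\bar s=\frac1n\sum_js_j$. The name comes from the branching process in which a particle at $j$ dies at rate $T_j$ and places a child at $i$ at rate $rm_{ji}$. The family of a particle at $j$ is infinite with probability $s_j$.

Asymptotic statements concern sequences of graphs with $n\to\infty$ and constant $r$. Logarithms are natural, $z_+=\max(z,0)$, and $\LL$ denotes the generator of the Markov chain under discussion.

\section{Our Results}

Let $r>1$ be constant and let $G_M$ be regular of degree $\omega(\log^2n)$. In Section~\ref{sec:main} we prove that, for every resident graph,
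\[
f(G_R,G_M;r)=\frac1n\sum_j s_j+o(1),\qquad\text{where}\qquad s_j=\frac{r(Ms)_j}{r(Ms)_j+T_j}
\]
and $s$ is the largest solution (Theorem~\ref{thm:main}). The clusters, bottlenecks and edge directions of $G_R$, and its overlap with $G_M$, thus matter asymptotically only through the temperatures. In particular $f\to1-1/r$ for every isothermal $G_R$ (Corollary~\ref{cor:iso}).

In Section~\ref{sec:game} we turn to the game. Every such $G_M$ guarantees the mutants at least $1-1/r-o(1)$. A resident graph is an asymptotic best response to it exactly when its temperatures are, on average, almost equal across mutant edges and almost bounded by $r$ (Theorem~\ref{thm:br}). If $G_R$ is regular with degree tending to infinity, then $(G_R,G_M)$ is an asymptotic pure Nash equilibrium. Some assumption on the mutant degree is needed, since both the guarantee and the formula fail for bounded degree (Theorem~\ref{thm:nash}). For every constant $r>1$, we also find an undirected resident graph against which the clique is worse than another regular graph by a constant (Theorem~\ref{thm:dom}).

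In Section~\ref{sec:alg} we turn the formula into a deterministic approximation scheme, under the same assumptions on $r$ and $G_M$.

\section{Previous Work}

Melissourgos et al.\ \cite{MNRS} extended the Isothermal Theorem to pairs of isothermal graphs with $w_{ij}+w_{ji}=m_{ij}+m_{ji}$ for all $i,j$. For regular graphs, this condition forces $G_R=G_M$. For $G_M=K_n$ and undirected $G_R$, they proved $f\ge1-c/r-o(1)$ and gave a randomized approximation scheme in the style of \cite{D14}. Both results need $r>2c$, where $c$ is the largest ratio between the degrees of adjacent nodes of $G_R$. For a circulant resident graph against the clique and $r>2$, they found the limit $1-1/r$ when the degree grows. For bounded degree they placed the fixation probability asymptotically between $1-1/r$ and $e^{-1/r}$. Corollary~\ref{cor:iso} gives the limit $1-1/r$ for all degrees and all $r>1$.

Tkadlec, Kaveh, Chatterjee and Nowak \cite{TKCN23} studied the case $r=1$. They showed that the Isothermal Theorem then fails for pairs of regular graphs. They also found by computation that on six nodes the clique is not the mutants' best response to the star, by a margin of about $0.002$. Theorem~\ref{thm:dom} concerns the regime of \cite{MNRS}, with $r>1$ and $n\to\infty$. Petsinis et al.\ \cite{P24} proved that choosing the best initial mutant set is hard in the two-graphs model.

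Branching approximations of fixation go back to Haldane \cite{H27}. For a single graph, Houchmandzadeh and Vallade \cite{HV13} used fixed points of generating functions to treat graphs with two temperatures, and Adlam and Nowak \cite{AN14} proved a robust Isothermal Theorem. The equation for $s$ is also the equilibrium equation of the epidemic model of Lajmanovich and Yorke \cite{LY76}.

Our proof borrows several ideas. Splitting a graph into parts that reinfect each other is the method of Mountford et al.\ \cite{MMVY16} and of Schapira and Valesin \cite{SV17} for the contact process. We choose the parts by a variational form of expander decomposition \cite{KVV04}, with a penalty on the support as in \cite{AC81} and a comparison of squares in the spirit of \cite{BO86}. Logarithmic potentials like the one in Lemma~\ref{lem:take} are used in deterministic models of ideal free dispersal \cite{CCL12}.

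\section{The Temperature Theorem}\label{sec:main}

\begin{thm}[Temperature Theorem]\label{thm:main}
For all $r>1$ and $\varepsilon>0$ there is $K$ with the following property. If $G_M$ is a $d$-regular graph with $d\ge K\log^2n$, and $G_R$ is any resident graph, then
\[
\frac1n\sum_{j\in V}\bigl|f(\{j\})-s_j\bigr|\le\varepsilon .
\]
In particular, $|f(G_R,G_M;r)-\bar s|\le\varepsilon$.
\end{thm}

The branching process describes the mutants only while there are few of them. This is enough for the upper bound. For the lower bound we compare two time scales. A typical single mutant at $j$ has descendants at time $e^{cn}$ with probability close to $s_j$ (Lemma~\ref{lem:surv}). On the other hand, the process is absorbed within time $e^{o(n)}$ with high probability (a consequence of Lemma~\ref{lem:take}). So mutants that last for time $e^{cn}$ have fixated.

It suffices to treat a sequence of instances with $d/\log^2n\to\infty$, and we assume that $n$ is large. Fix $\sigma>0$ with $10\sigma^{1/3}\le1-1/r$, and put $x=s^\sigma$. Then $s\le x$ and $0<x_j<1$. The letters $c,C$ denote positive constants that depend only on $r$ and $\sigma$ and may change from line to line. Error terms are uniform in the initial state.

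\subsection{The branching process and the upper bound}

\begin{lem}\label{lem:id}
If $r>1$ and $G_M$ is regular, then $0<s_j<1$ for all $j$, and
\[
\bar s=1-\frac1r+\frac1{2n}\sum_{i,j}m_{ij}\frac{(s_i-s_j)^2}{s_is_j}.
\]
\end{lem}

\begin{proof}
The symmetric matrix $rM-\mathrm{diag}(T)$ has Rayleigh quotient $r-1>0$ at the all-ones vector. By the Perron--Frobenius theorem there is a positive vector $u$ with $r(Mu)_j>T_ju_j$ for all $j$. A small multiple $u'$ of $u$ satisfies $u'\le F_0(u')$, so $s$ is positive. Also $s_j<1$, because $T_j>0$.

The fixed point equation now reads $(Ms)_j/s_j=(Ms)_j+T_j/r$. Averaging over $j$ gives $\bar s+1/r=\frac1n\sum_{i,j}m_{ij}s_i/s_j$. Symmetrizing in $i$ and $j$ gives the identity.
\end{proof}

\begin{lem}\label{lem:upper}
We have $f\le\frac1n\sum_jx_j+o(1)$.
\end{lem}

\begin{proof}
Start from a uniformly random single mutant. Put $\Pi(S)=\prod_{j\in S}(1-x_j)$ and $Q(S)=\sum_{i,j\in S}w_{ij}/T_j$. Since $T_jx_j/(1-x_j)=r(Mx)_j+\sigma\le2r$,
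\begin{align*}
\LL\Pi(S)&=\Pi(S)\Bigl[-r\sum_{i\in S,\,j\notin S}m_{ij}x_j+\sum_{j\in S}\Bigl(T_j-\sum_{i\in S}w_{ij}\Bigr)\frac{x_j}{1-x_j}\Bigr]\\
&\ge\sigma|S|\,\Pi(S)-2rQ(S).
\end{align*}
Apply Dynkin's formula to $\Pi(S_t)\exp(-\sigma\int_0^t|S_u|\,du)$, which is at most $e^{-\sigma t}$ unless $S_t=\emptyset$. This gives
\[
\Pr\{S_t=\emptyset\}+e^{-\sigma t}\ge1-\frac1n\sum_jx_j-2r\int_0^t\E Q(S_u)\,du .
\]

Let $p_i=\Pr\{i\in S_t\}$, and for $i\ne j$ let $p_{ij}=\Pr\{i,j\in S_t\}$. Ignoring deaths, we have $p_i'\le r(Mp)_i$ and
\[
p_{ij}'\le r\sum_{k\ne j}m_{ki}p_{kj}+r\sum_{k\ne i}m_{kj}p_{ik}+\frac rd(p_i+p_j).
\]
Gr\"onwall's inequality yields $p_i\le e^{rt}/n$, and then $p_{ij}\le2e^{2rt}/(nd)$. As $\sum_{i,j}w_{ij}/T_j=n$, we get $\E Q(S_t)\le2e^{2rt}/d$. Hence $f\le\frac1n\sum_jx_j+e^{-\sigma t}+2e^{2rt}/d$. Take $t=(\log d)/(4r)$.
\end{proof}

\subsection{Cutting the mutant graph into pieces}

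We next find disjoint sets of nodes that sustain the mutants on their own and together account for almost all of $x$. Put
\[
\tau_j=\sigma\lceil T_j/\sigma\rceil,\qquad \vartheta=\sigma^4/r^2,\qquad\lambda=\sigma\vartheta,\qquad\kappa=\lambda/r .
\]

\begin{lem}\label{lem:dec}
There are a family $\PP$ of disjoint nonempty subsets of $V$, called \emph{pieces}, and a vector $y\in[0,1)^V$ that vanishes outside the pieces, with the following properties. For $j\in P\in\PP$, write $B_j=r\sum_{i\in P}m_{ij}y_i$.
\begin{enumerate}
\item[(a)] For $j\in P\in\PP$ we have $B_j=(\tau_j+\sigma)y_j/(1-y_j)$, $y_j\ge\kappa$, $B_j\ge\lambda$ and $\tau_j\le r/\kappa$. Moreover, $j$ has at least $\kappa d$ neighbours in $P$.
\item[(b)] If $Z\subseteq P\in\PP$ and $|Z|\le|P|/2$, then $\sum_{i\in Z,\,j\in P\setminus Z}m_{ij}y_iy_j\ge c|Z|/\log n$. In particular, each piece induces a connected subgraph of $G_M$.
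\item[(c)] We have $y\le s\le x$ and $\sum_j(x_j-y_j)\le5\sigma^{1/3}n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi(u)=-u-\log(1-u)\ge0$. Among all pairs $(\PP,y)$ as in the first sentence of the lemma, choose one that maximizes
\[
J(\PP,y)=\sum_{P\in\PP}\Bigl[\frac r2\sum_{i,j\in P}m_{ij}y_iy_j-\sum_{j\in P}(\tau_j+\sigma)\psi(y_j)-\lambda|P|\Bigl(1+\frac{\log|P|}{\log n}\Bigr)\Bigr].
\]
A maximizer exists because $\psi(u)\to\infty$ as $u\to1$.

(a) Removing $j$ from its piece changes $J$ by at least $\lambda-y_jB_j$, so $y_jB_j\ge\lambda$. Since $B_j\le r$ and $y_j\le1$, we get $y_j\ge\kappa$ and $B_j\ge\lambda$. The latter requires at least $\kappa d$ neighbours in $P$. As $0<y_j<1$, the derivative of $J$ in $y_j$ vanishes, which is the stated equation. It gives $\tau_j\le B_j/y_j\le r/\kappa$.

(b) Splitting $P$ into $Z$ and $P\setminus Z$ lowers the first term of $J$ by $r$ times the sum in (b). It lowers the last, subtracted, term by at least $\lambda|Z|\log2/\log n$. Maximality gives the claim.

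(c) Put $B_j=0$ outside the pieces. For every $j\in V$ we then have
\begin{equation}\label{eq:y}
\frac{\tau_j+\sigma}{1-y_j}=\tau_j+\sigma+B_j,\qquad B_j\le r(My)_j .
\end{equation}
Hence $y\le F_0(y)$, so $y\le s$. Also $1-y_j\ge2\sigma/(2\sigma+r)\ge\sigma/r$.

We compare $(\PP,y)$ with $(\{V\},z)$, where $z_j=(y_j^2+\vartheta x_j^2)^{1/2}$. Since $z_j\le y_j+\sigma^2/r$, we have $1-z_j\ge(1-\sigma)(1-y_j)$. By Cauchy--Schwarz, $z_iz_j\ge y_iy_j+\vartheta x_ix_j$. The derivative of $q\mapsto\psi(\sqrt q)$ is $1/(2-2\sqrt q)$, so $\psi(z_j)-\psi(y_j)\le\vartheta x_j^2/(2-2z_j)$. Using \eqref{eq:y},
\[
0\ge J(\{V\},z)-J(\PP,y)\ge\frac\vartheta2\Bigl[r\ip x{Mx}-\frac1{1-\sigma}\sum_jx_j^2(\tau_j+\sigma+B_j)\Bigr]-2\lambda n .
\]
Now $\tau_j+\sigma\le T_j+2\sigma$, $\sum_j(\tau_j+\sigma+B_j)\le(2+r)n$ and $1/(1-\sigma)\le1+2\sigma$. Therefore
\[
r\ip x{Mx}\le\sum_jx_j^2\bigl(T_j+r(My)_j\bigr)+12r\sigma n .
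\]
On the other hand, $x=F_\sigma(x)$ gives $\sum_jx_j^2(T_j+r(Mx)_j)\le r\ip x{Mx}+\sigma n$. Adding the two inequalities yields $\sum_jx_j^2(M(x-y))_j\le13\sigma n$. By the symmetry of $M$ and Jensen's inequality,
\begin{equation}\label{eq:h1}
\sum_j(x_j-y_j)(Mx)_j^2\le13\sigma n .
\end{equation}
Jensen's inequality and $x=F_\sigma(x)$ also give
\begin{equation}\label{eq:h2}
\sum_j\frac{x_j-y_j}{(Mx)_j}\le\sum_{i,j}\frac{m_{ij}x_j}{x_i}=\sum_i\frac{(Mx)_i}{x_i}\le\frac1r\sum_i\bigl(r(Mx)_i+\sigma+T_i\bigr)\le3n .
\end{equation}
By H\"older's inequality, \eqref{eq:h1} and \eqref{eq:h2} imply $\sum_j(x_j-y_j)\le(13\sigma n)^{1/3}(3n)^{2/3}\le5\sigma^{1/3}n$.
\end{proof}

\subsection{The process inside one piece}

For a piece $P$, define a process $A_t\subseteq P$ as follows. A mutant arrow from a node of $A_t$ to a node $j\in P$ adds $j$. Every resident arrow into $j$ removes $j$, whatever the type of its tail. Node $j$ is also removed at the points of an extra independent Poisson process of rate $\tau_j-T_j$, so its total removal rate is $\tau_j$. If $A_0\subseteq S_0$, then $A_t\subseteq S_t$ for all $t$. The processes of different pieces use independent randomness.

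\begin{lem}\label{lem:piece}
There is $\alpha=\alpha(r,\sigma)\in(0,1)$ such that the following hold for every piece $P$.
\begin{enumerate}
\item[(a)] If $n^2\le t\le2n^2$, then $\Pr\{|A_t|<\alpha|P|\}\le e^{-\alpha|A_0|}$.
\item[(b)] If $A_0=\{j\}$, then $\Pr\{|A_{2n^2}|\ge\alpha|P|\}\ge y_j-o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use a potential that is concave in the local density of $A$ and gives no credit for crowded neighbourhoods. Nodes with different removal rates are counted separately. In this proof all node indices range over $P$.

\medskip\noindent\emph{The potential.} Let $\KK$ be the set of positive multiples of $\sigma$ that are at most $r/\kappa$. Put $\eta=d^{-1/2}$ and $b=\kappa\sigma/(4r)$. For $j\in P$ and $k\in\KK$, let $\Gamma_{jk}$ be the set of neighbours $i\in P$ of $j$ with $\tau_i=k$. For a state $A\subseteq P$ define
\[
a_{jk}=\eta+\frac1d\sum_{i\in\Gamma_{jk}}y_i,\qquad \pi_{jk}=y_ja_{jk},\qquad u_{jk}=\frac{|A\cap\Gamma_{jk}|}{d\,a_{jk}},\qquad v_{jk}=\min(u_{jk},b).
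\]
With $\phi(u)=\int_0^u(b-z)_+\,dz$, let
\[
\Phi(A)=\sum_{j,k}\frac{\pi_{jk}}k\,\phi(u_{jk}),\qquad H=\sum_{j,k}\pi_{jk}v_{jk}.
\]
We have $u_{jk}\le1/\kappa$ and $\sum_{j,k}\pi_{jk}u_{jk}=\sum_{i\in A}B_i/r$. So both $H$ and $\Phi(A)$ lie between $c|A|$ and $C|A|$. We also use the notation
\[
\pi_i=\sum_k\pi_{ik}=y_i\Bigl(\frac{B_i}r+\eta|\KK|\Bigr),\quad \bar v_i=\sum_k\frac{\pi_{ik}}{\pi_i}v_{ik},\quad p_{ij}=\frac{rm_{ij}y_j}{B_i},\quad\tilde v_i=\sum_jp_{ij}v_{j\tau_i}.
\]
Here $c\le\pi_i\le C$ and $\sum_jp_{ij}=1$. The symmetric weights $\gamma_{ij}=m_{ij}y_iy_j$ satisfy
\begin{equation}\label{eq:gam}
\gamma_{ij}\le\pi_ip_{ij}\le(1+C\eta)\gamma_{ij},\qquad\sum_{i\in\Gamma_{jk}}\gamma_{ij}\le\pi_{jk}.
\end{equation}

\medskip\noindent\emph{The drift.} Adding or removing a node $i$ changes $u_{j\tau_i}$ by $1/(da_{j\tau_i})$ for each neighbour $j$ of $i$. The function $\phi$ is nondecreasing and $\phi'$ is $1$-Lipschitz. So $\Phi$ rises, respectively falls, by an amount within $C/(d\eta)=C\eta$ of
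\[
\Delta_i=\frac1{\tau_i}\sum_jm_{ij}y_j(b-v_{j\tau_i})=\frac{B_i}{r\tau_i}(b-\tilde v_i).
\]
This amount lies in $[0,1]$. A node $i\notin A$ is added at rate $r\sum_ka_{ik}u_{ik}$, which is at least $\beta_i=r\pi_i\bar v_i/y_i$. Note that $\beta_i\le2rb$ for every $i$, and that $\sum_i\beta_i\le CH$. Put
\[
\Sigma_-=\sum_{j,k}\pi_{jk}v_{jk}(b-v_{jk}),\qquad\Sigma_+=\sum_i\pi_i\bar v_i(b-\tilde v_i),\qquad D=\sum_{i,k,j}\pi_{ik}p_{ij}(v_{ik}-v_{j\tau_i})^2 .
\]
Since $u_{jk}(b-v_{jk})=v_{jk}(b-v_{jk})$, we have $\sum_{i\in A}\tau_i\Delta_i=\Sigma_-$. It follows that $\sum_{i\in A}\beta_i\Delta_i\le(2rb/\sigma)\Sigma_-=\kappa\Sigma_-/2$. By Lemma~\ref{lem:dec}(a), $B_i/(\tau_iy_i)\ge1+\kappa$, so $\sum_i\beta_i\Delta_i\ge(1+\kappa)\Sigma_+$. Expanding the square in $D$ and using \eqref{eq:gam} gives
\[
D\le2\sum_{j,k}\pi_{jk}v_{jk}^2-2\sum_i\pi_i\bar v_i\tilde v_i+C\eta H=2(\Sigma_+-\Sigma_-)+C\eta H .
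\]
Together these bounds give
\[
\sum_{i\notin A}\beta_i\Delta_i\ge(1+\kappa/2)\Sigma_-+D/2-C\eta H .
\]
Let $\theta=\kappa/10$ and $g=e^{-\theta\Phi}$. For $z\in[0,1]$ we have $1-e^{-\theta z}\ge(1-\theta)\theta z$ and $e^{\theta z}-1\le(1+\theta)\theta z$. Therefore
\begin{equation}\label{eq:drift}
-\frac{\LL g}{\theta g}\ge(1-\theta)\sum_{i\notin A}\beta_i\Delta_i-(1+\theta)\Sigma_--C\eta H\ge\frac\kappa4(\Sigma_-+D)-C\eta H .
\end{equation}

\medskip\noindent\emph{Using the expansion of the piece.} Let $D_0=\sum_{j,k}\pi_{jk}(v_{jk}-\bar v_j)^2$. Then $D=D_0+\sum_{i,j}\pi_ip_{ij}(\bar v_i-v_{j\tau_i})^2$. Hence
\begin{equation}\label{eq:e1}
\sum_j\pi_j\bar v_j(b-\bar v_j)=\Sigma_-+D_0\le\Sigma_-+D .
\end{equation}
Inserting $v_{j\tau_i}$ between $\bar v_i$ and $\bar v_j$ and using \eqref{eq:gam}, we get $\sum_{i,j}\gamma_{ij}(\bar v_i-\bar v_j)^2\le2(D-D_0)+2D_0=2D$. Thus
\begin{equation}\label{eq:e2}
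\sum_{i,j}\gamma_{ij}\bar v_i(b-\bar v_j)=\sum_{i,j}\gamma_{ij}\bar v_i(b-\bar v_i)+\frac12\sum_{i,j}\gamma_{ij}(\bar v_i-\bar v_j)^2\le\Sigma_-+2D .
\end{equation}
Let $Z=\{j:\bar v_j\ge b/2\}$. Since $H=\sum_j\pi_j\bar v_j$, we have $|Z|\le C|A|$. So there is a constant $c_0>0$ such that $|A|\le c_0|P|$ implies $|Z|\le|P|/2$. For such $A$, inequality \eqref{eq:e2} and Lemma~\ref{lem:dec}(b) give $|Z|\le C(\Sigma_-+D)\log n$. By \eqref{eq:e1}, the nodes outside $Z$ contribute at most $C(\Sigma_-+D)$ to $H$. Hence $H\le C(\Sigma_-+D)\log n$.

Since $\eta\log n\to0$, inequality \eqref{eq:drift} now gives $\LL g\le-cg/\log n$ whenever $0<|A|\le c_0|P|$. For larger $A$ we have $\LL g\le Cng$ and $g\le e^{-c_1|P|}$, with a constant $c_1>0$. Let $g_*$ equal $g$ on nonempty sets, with $g_*(\emptyset)=0$. Then in every state
\[
\LL g_*\le\LL g\le-\frac c{\log n}\,g_*+Cne^{-c_1|P|}.
\]

\medskip\noindent\emph{Proof of (a).} Recall that $|P|\ge\kappa d=\omega(\log n)$. For $n^2\le t\le2n^2$, integrating the last display gives $\E g(A_t)\le g(A_0)+e^{-c_1|P|/2}$ and $\E g_*(A_t)\le e^{-c_1|P|/2}$. As $e^{-C|A|}\le g(A)\le e^{-c|A|}$, for small enough $\alpha$ we obtain
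\begin{equation}\label{eq:two}
\Pr\{A_t=\emptyset\}\le e^{-c|A_0|}+e^{-c_1|P|/2},\qquad\Pr\{0<|A_t|<\alpha|P|\}\le e^{-c_1|P|/4}.
\end{equation}
If also $\alpha\le\min(c/2,c_1/8)$, the two bounds add up to at most $e^{-\alpha|A_0|}$ for every nonempty $A_0$. For $A_0=\emptyset$ there is nothing to prove.

\medskip\noindent\emph{Proof of (b).} Let $\Pi(A)=\prod_{i\in A}(1-y_i)$. Lemma~\ref{lem:dec}(a) gives $\LL\Pi(A)\le\Pi(A)\,(r|A|^2/d-\sigma\kappa|A|)$, which is nonpositive for $|A|\le\lceil\sqrt d\rceil$. So $|A_t|$ reaches $0$ before $\lceil\sqrt d\rceil$ with probability at most $1-y_j$. By \eqref{eq:two}, it reaches one of these two values by time $n^2$ with probability $1-o(1)$. When it reaches $\lceil\sqrt d\rceil$, apply the strong Markov property and (a).
\end{proof}

\subsection{Survival for exponential time}

A piece may have only polylogarithmically many nodes, so it need not keep its mutants for time $e^{cn}$. The pieces must reinfect each other, possibly across very hot regions. This is affordable because a graph of large degree has a small connected skeleton.

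\begin{lem}\label{lem:skel}
\begin{enumerate}
\item[(a)] A connected graph with $N$ nodes and minimum degree $\delta\ge1$ has a connected set $X$ of at most $3N/\delta$ nodes such that every node is within distance $2$ of $X$.
\item[(b)] If $Y$ is connected in $G_M$ and meets $S_0$, then $\Pr\{Y\subseteq S_{1/n}\}\ge n^{-4|Y|}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Start with one node, called a centre. While some node is at distance exactly $3$ from the set of centres, add it as a centre, together with the two inner nodes of a shortest path to that set. The centres have disjoint neighbourhoods, so there are at most $N/\delta$ of them.

(b) With probability $e^{-1}$ there is no resident arrow in $[0,1/n]$. Take a spanning tree of $Y$ rooted at a mutant, and give its edges consecutive time slots of length $1/n^2$, in breadth-first order. Independently, each of the $|Y|-1$ edges carries a mutant arrow away from the root during its slot with probability at least $1-e^{-1/n^3}\ge n^{-4}$.
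\end{proof}

\begin{lem}\label{lem:surv}
There is a constant $c_2>0$ such that, for all but $o(n)$ nodes $j$, the process started from $\{j\}$ has a mutant at time $e^{c_2n}$ with probability at least $y_j-o(1)$.
\end{lem}

\begin{proof}
There are at most $n/(\kappa d)$ pieces. Join each of them to the set $X$ of Lemma~\ref{lem:skel}(a) for $G_M$, and traverse a spanning tree of the result. This gives a walk $j_1,\dots,j_N$ that meets every piece, with $N\le Cn/d$. By repeating the last node we may assume that $N$ is a power of $2$. Attach each piece to one index at which the walk visits it.

By an \emph{interval} we mean a dyadic subinterval $I$ of $\{1,\dots,N\}$ with at least one piece attached. Let $\hat I$ be its parent, where the root is its own parent. Let $\mu(I)$ be the total number of nodes in the pieces of $I$, and put $\ell(I)=|I|+\mu(I)/d$.

We observe the process at the \emph{epochs} $k=0,1,2,\dots$, where epoch $k$ is time $2n^2k$. A piece $P$ is \emph{healthy} if it contains at least $\alpha|P|$ mutants. An interval is \emph{alive} if one of its pieces is healthy, and \emph{full} if all of them are. Lemma~\ref{lem:piece}(a) and the independence of the pieces give the following.
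\begin{quote}
$(*)$ Given the past up to an epoch, any specified healthy pieces are all unhealthy at the next epoch with probability at most $\prod_Pe^{-\alpha^2|P|}$, where the product is over those pieces.
\end{quote}

Suppose that $I$ is alive at some epoch, with a healthy piece $P$. By Lemmas~\ref{lem:dec} and \ref{lem:skel}(a), $P$ has diameter at most $C|P|/d$. So some connected set of at most $C\ell(I)$ nodes contains a mutant of $P$ and all nodes $j_i$ with $i\in\hat I$. Apply Lemma~\ref{lem:skel}(b) to this set, and then Lemma~\ref{lem:piece}(a) to each of the at most $2|I|$ pieces of $\hat I$. This shows that $\hat I$ is full at the next epoch with conditional probability at least $n^{-C\ell(I)}$. We may therefore choose integers $\Lambda_I$ with $\log\Lambda_I\le C\ell(I)\log n$ such that this probability is at least $n^2/\Lambda_I$.

Let $\mathcal E$ be the event that the following holds for all intervals $I$ and all $k\le e^n$: if $I$ is alive at epochs $k,\dots,k+\Lambda_I-1$, then $\hat I$ is full at one of the epochs $k+1,\dots,k+\Lambda_I$. This event fails with probability at most $2N(e^n+1)e^{-n^2}=o(1)$.

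Put $\zeta=(\log n)/\sqrt d=o(1)$, and call $I$ \emph{heavy} if $\mu(I)\ge\zeta d|I|$. There are $O(\log n)$ dyadic levels, so every heavy $I$ satisfies
\begin{equation}\label{eq:count}
\sum_{I'\subseteq I}\log\Lambda_{I'}\le C\ell(I)\log^2n\le C\zeta\mu(I).
\end{equation}

\begin{claim}\label{cl:int}
Let $I$ be heavy and full at a stopping epoch $k_0$, and let $L\ge1$ be an integer. Consider the event that $\mathcal E$ holds and that $I$ is not alive at some epoch in $(k_0,\min(k_0+L,e^n)]$. Given the past up to $k_0$, this event has probability at most $Le^{-\alpha^2\mu(I)/2}$.
\end{claim}

\begin{proof}
On this event we assign two epochs $k^-_{I'}<k^+_{I'}$ to every interval $I'\subseteq I$, from the top down. Let $k^+_I$ be the first epoch after $k_0$ at which $I$ is not alive. Once $k^+_{I'}$ is defined, let $k^-_{I'}$ be the last earlier epoch at which $I'$ is full. For a child $I''$ of $I'$, let $k^+_{I''}$ be the first epoch after $k^-_{I'}$ at which $I''$ is not alive. Then $k^-_{I'}<k^+_{I''}\le k^+_{I'}$, and all these epochs are at least $k_0$.

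Each $I'$ is alive throughout $[k^-_{I'},k^+_{I'})$ and is never full in $(k^-_{I'},k^+_{I'}]$. So $\mathcal E$ implies $k^+_{I'}-k^-_{I'}\le\Lambda_{I'}$. Given $k^+_{I'}$, each child therefore has at most $\Lambda_{I'}$ possible values of $k^+$. The vector $(k^+_{I'})_{I'\subseteq I}$ thus has at most $L\prod_{I'\subseteq I}\Lambda_{I'}^2\le Le^{C\zeta\mu(I)}$ possible values, by \eqref{eq:count}.

A value of this vector specifies, for each piece of $I$, an epoch at which the piece turns from healthy to unhealthy. By $(*)$ and the Markov property, this has probability at most $e^{-\alpha^2\mu(I)}$. The union bound proves the claim.
\end{proof}

The maximal intervals that are not heavy are disjoint, so their pieces contain at most $\zeta dN=o(n)$ nodes. We discard these nodes. For nodes outside all pieces, $y_j=0$ and there is nothing to prove. Every other node $j$ lies in a piece whose intervals $I_0\subset I_1\subset\dots\subset I_m$, from the leaf to the root, are all heavy.

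By Lemma~\ref{lem:piece}(b), $I_0$ is full at epoch $1$ with probability at least $y_j-o(1)$. On $\mathcal E$, once $I_i$ is full, $I_{i+1}$ is full within $\Lambda_{I_i}$ further epochs, unless $I_i$ ceases to be alive during that period. By Claim~\ref{cl:int} and \eqref{eq:count}, this exception has probability at most $e^{-\alpha^2\mu(I_i)/3}\le e^{-cd}$. Summing over the $O(\log n)$ levels, the root is full by epoch $1+\sum_i\Lambda_{I_i}=e^{o(n)}$ with probability at least $y_j-o(1)$.

Finally, Lemmas~\ref{lem:id} and \ref{lem:dec}(c) and the choice of $\sigma$ give $\mu(I_m)\ge\sum_iy_i\ge(1-1/r)n/2$. Apply Claim~\ref{cl:int} to the root with $L=\lceil e^{\alpha^2\mu(I_m)/4}\rceil$.
\end{proof}

\subsection{Takeover in subexponential time}

So far the lower bound has treated every resident arrow as lethal. We now use the fact that a node stops producing residents once it becomes a mutant. We need the following form of Harris's correlation inequality.

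\begin{fact}[\cite{H77}]\label{fact:harris}
Consider a monotone continuous-time Markov chain on $\{0,1\}^V$ that changes one coordinate at a time and starts in a deterministic state. At every fixed time, any two increasing functions of the state have nonnegative covariance.
\end{fact}

\begin{lem}\label{lem:take}
For every nonempty $S_0$, the process reaches $V$ by time $n$ with probability at least $e^{-o(n)}$.
\end{lem}

\begin{proof}
Put $a=(\log d)^{-2}$ and $t_0=\sqrt{\log d}$. There is a set $U$ such that every node has at least $ad/2$ neighbours in $U$, and $\sum_{j\in U}(1+T_j)\le4an$. To find it, select each node independently with probability $a$, and then add all neighbours of every node that has fewer than $ad/2$ selected neighbours. By the Chernoff bound, a node ends up in $U$ with probability at most $a+de^{-ad/8}\le2a$. So some outcome has both properties.

We describe three consecutive stages. Each succeeds with probability at least $e^{-o(n)}$, and together they take time less than $n$.

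\medskip\noindent\emph{Stage 1: occupying $U$.} By Lemma~\ref{lem:skel}, the skeleton $X$ of $G_M$ consists of mutants at time $1/n$ with probability at least $n^{-4(3n/d+2)}=e^{-o(n)}$. Fix a path of length at most $2$ from $X$ to each node of $U$. During the next $2/d$ time units, require that no resident arrow appears. Require also that the first edges of these paths carry mutant arrows in the first half of this period, and the second edges in the second half. This has probability at least $e^{-2n/d}d^{-6|U|}=e^{-o(n)}$.

\medskip\noindent\emph{Stage 2: occupying almost everything.} Restart the clock. By monotonicity we may assume that the mutant set is exactly $U$. For any $t\le t_0$, no resident arrow enters $U$ during $[0,t]$ with probability at least $e^{-4ant_0}=e^{-o(n)}$. Conditioning on this event amounts to deleting those arrows. Let $\xi(t)\in\{0,1\}^V$ be the indicator vector of the mutant set in the process without them, and let $p_j(t)=\E\xi_j(t)$. By Fact~\ref{fact:harris}, $\Cov(\xi_i,\xi_j)\ge0$ for all $i,j$. Hence
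\begin{equation}\label{eq:ode}
p_j'\ge r(1-p_j)(Mp)_j-p_j\sum_iw_{ij}(1-p_i)-r\sum_im_{ij}\Cov(\xi_i,\xi_j).
\end{equation}
This also holds for $j\in U$, where $p_j=1$ and the right-hand side is nonpositive.

To bound the covariances, run two copies with the same arrows from states that differ at one node. A new disagreement needs an arrow leaving a node of disagreement, and arrows leave each node at rate at most $r+1$. The expected number of disagreements after time $t$ is therefore at most $e^{(r+1)t}$. Write $|\xi|=\sum_j\xi_j$. The martingale $u\mapsto\E[\,|\xi(t)|\mid\xi(u)]$ then has jumps of size at most $e^{(r+1)t}$, at total rate at most $(r+1)n$. For $t\le t_0$ it follows that
\[
\sum_{i,j}m_{ij}\Cov(\xi_i,\xi_j)\le\frac{\Var|\xi(t)|}d\le\frac{(r+1)nt\,e^{2(r+1)t}}d\le\frac n{\sqrt d}.
\]

Let $\rho=(r+1)/2$ and $a'=(r-\rho)a/(2\rho)$. Since $(Mp)_j\ge a/2$, we have $r(Mp)_j\ge\rho((Mp)_j+a')$. The function $\chi(z)=(1-z)/(z+a')$ is decreasing and $M$ is symmetric, so
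\[
\sum_j\chi(p_j)\bigl((Mp)_j-p_j\bigr)=\frac12\sum_{i,j}m_{ij}\bigl(\chi(p_j)-\chi(p_i)\bigr)(p_i-p_j)\ge0 .
\]
Equivalently, $\sum_j\chi(p_j)((Mp)_j+a')\ge\sum_j(1-p_j)$. Now divide \eqref{eq:ode} by $p_j+a'$ and sum over $j$. Since $\sum_jw_{ij}=1$, the resident terms add up to at most $\sum_i(1-p_i)$. We obtain
\[
\Bigl(\sum_j\log(p_j+a')\Bigr)'\ge(\rho-1)\sum_j(1-p_j)-\frac{rn}{a'\sqrt d}.
\]
The sum of logarithms can increase by at most $n\log(1+1/a')\le Cn\log\log d$. So there is a deterministic time $t\le t_0$ at which the expected number of residents is at most $Cn(\log\log d)/\sqrt{\log d}$. With probability at least $1/2$, the set $R$ of residents at that time has at most twice this size.

\medskip\noindent\emph{Stage 3: fixation.} During the next unit of time, require that no resident arrow leaves $R$, and that every node of $R$ receives a mutant arrow from $U$. Then no new resident is created, and all of $R$ is converted. This has probability at least
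\[
\bigl(e^{-1}(1-e^{-a/2})\bigr)^{|R|}\ge e^{-C|R|\log\log d}=e^{-o(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:take}, the process is still unabsorbed at time $e^{c_2n}$ with probability at most $(1-e^{-o(n)})^{\lfloor e^{c_2n}/n\rfloor}=o(1)$. So Lemma~\ref{lem:surv} gives $f(\{j\})\ge y_j-o(1)$ for all but $o(n)$ nodes $j$. By Lemmas~\ref{lem:upper} and \ref{lem:dec}(c),
\begin{align*}
\sum_j|f(\{j\})-s_j|&=\sum_j\bigl(f(\{j\})-s_j\bigr)+2\sum_j\bigl(s_j-f(\{j\})\bigr)_+\\
&\le\sum_j(x_j-s_j)+2\sum_j(s_j-y_j)+o(n)\le10\sigma^{1/3}n+o(n).
\end{align*}
Since $\sigma$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{corollary}[Isothermal Theorem for unrelated graphs]\label{cor:iso}
Let $r>1$ be constant, let $G_R$ be isothermal, and let $G_M$ be regular of degree $\omega(\log^2n)$. Then $f(G_R,G_M;r)\to1-1/r$.
\end{corollary}

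\begin{proof}
The constant vector $1-1/r$ is a fixed point of $F_0$. The largest entry $z$ of $s$ satisfies $z\le rz/(rz+1)$, so $z\le1-1/r$. Hence $s_j=1-1/r$ for all $j$.
\end{proof}

\section{A Strategic Game View}\label{sec:game}

In the game of \cite{MNRS}, each type chooses its graph. The mutants receive $f$ and the residents receive $1-f$. We allow all weighted digraphs of Section~\ref{sec:def} as strategies. A strategy is an \emph{asymptotic best response} if no other strategy improves its player's payoff by more than $o(1)$. Two strategies that are asymptotic best responses to each other form an \emph{asymptotic pure Nash equilibrium}.

\subsection{Arbitrary Graphs vs Regular Graphs}

\begin{thm}\label{thm:br}
Let $r>1$ be constant and let $G_M$ be regular of degree $\omega(\log^2n)$. Then $\inf_{G_R}f(G_R,G_M;r)\to1-1/r$. A resident graph is an asymptotic best response to $G_M$ if and only if
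\begin{equation}\label{eq:br}
\frac1n\sum_{i,j}m_{ij}|T_i-T_j|\to0\qquad\text{and}\qquad\frac1n\sum_j(T_j-r)_+\to0 .
\end{equation}
\end{thm}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:id} and Corollary~\ref{cor:iso}. It remains to show that $\bar s\to1-1/r$ is equivalent to \eqref{eq:br}.

Suppose that $\bar s\to1-1/r$. For $z>0$ and $q=(z-1)^2/z$ we have $|z-1|\le q+\sqrt q$. So Lemma~\ref{lem:id} and Cauchy--Schwarz give $\sum_{i,j}m_{ij}|s_i/s_j-1|=o(n)$. In particular $\sum_{i,j}m_{ij}|s_i-s_j|=o(n)$. The fixed point equation can be written as
\[
T_j-r(1-s_j)=r(1-s_j)\bigl((Ms)_j/s_j-1\bigr).
\]
Hence $\sum_j|T_j-r(1-s_j)|=o(n)$, and both conditions in \eqref{eq:br} follow.

Conversely, assume \eqref{eq:br} and fix $\varepsilon\in(0,1)$. Put $z_j=1-(1-\varepsilon)\min(T_j/r,1)$. The function $Q_j(u)=T_ju/(1-u)-ru$ is convex on $[0,1)$. It satisfies $Q_j(z_j)\ge0$ and $Q_j(s_j)=r((Ms)_j-s_j)$. The number
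\[
g_j=\frac1{Q_j'(z_j)}=\Bigl(\frac{\max(r^2/T_j,\,T_j)}{(1-\varepsilon)^2}-r\Bigr)^{-1}
\]
is positive, and it is a Lipschitz function of $T_j\in(0,\infty)$. Convexity gives $s_j-z_j\le g_jQ_j(s_j)$. Summing and using the first condition in \eqref{eq:br},
\[
\sum_j(s_j-z_j)\le r\ip g{Ms-s}=r\ip s{Mg-g}=o(n).
\]
By the second condition, $\frac1n\sum_jz_j\to1-(1-\varepsilon)/r$. Letting $\varepsilon\to0$ gives $\limsup\bar s\le1-1/r$, and Lemma~\ref{lem:id} gives the matching lower bound.
\end{proof}

For $G_M=K_n$, condition \eqref{eq:br} says that $\frac1n\sum_j|T_j-1|\to0$. So the asymptotically best defences against the clique, which the motivating question of \cite{MNRS} asks for, are exactly the almost isothermal graphs. Against the ring of the introduction there are further best responses, because the temperature may vary slowly along the ring.

\subsection{Regular Graphs vs Regular Graphs}

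\begin{thm}\label{thm:nash}
Let $r>1$ be constant, and let $G_R$ be regular with degree tending to infinity.
\begin{enumerate}
\item[(a)] If $G_M$ is regular of degree $\omega(\log^2n)$, then $(G_R,G_M)$ is an asymptotic pure Nash equilibrium, and $f\to1-1/r$.
\item[(b)] If $G_M$ is regular of bounded degree, then $\limsup f(G_R,G_M;r)<1-1/r$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $d_R$ be the degree of $G_R$, and consider any mutant graph. While there are $k\le L$ mutants, their number increases at rate at most $rk$ and decreases at rate at least $k(1-L/d_R)$. Compare with the gambler's ruin on $\{0,\dots,L\}$, and let first $n$ and then $L$ tend to infinity. This gives
\begin{equation}\label{eq:ruin}
f(S)\le1-r^{-|S|}+o(1)
\end{equation}
for sets $S$ of bounded size, uniformly in the mutant graph.

(a) Corollary~\ref{cor:iso} gives $f\to1-1/r$. By \eqref{eq:ruin} the mutants cannot gain more than $o(1)$ by deviating. By Theorem~\ref{thm:br}, neither can the residents.

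(b) We may assume that the degree $d$ of $G_M$ is constant. The first mutant reproduces before it dies with probability $r/(r+1)$. The two mutants are then adjacent in $G_M$. So the next change is an increase with probability $q+o(1)$, where
\[
q=\frac{r(1-1/d)}{r(1-1/d)+1}<\frac r{r+1}.
\]
By \eqref{eq:ruin}, $f\le\frac r{r+1}\bigl[q(1-r^{-3})+(1-q)(1-r^{-1})\bigr]+o(1)$. The main term is strictly increasing in $q$, and it equals $1-1/r$ at $q=r/(r+1)$.
\end{proof}

\subsection{The Clique Is Not Dominant}

\begin{thm}\label{thm:dom}
For every constant $r>1$ there is $\delta>0$ such that, for infinitely many $n$, some complete bipartite graph $G_R$ and some regular graph $G_M$ satisfy $f(G_R,G_M;r)\ge f(G_R,K_n;r)+\delta$.
\end{thm}

\begin{proof}
Choose $p\in\{1/3,1/4\}$ with $p^2+(1-p)^2\ne1/r$. Let $G_R$ be complete bipartite with sides of sizes $pn$ and $(1-p)n$. The two sides have temperatures $T_1=(1-p)/p$ and $T_2=1/T_1$. Write $u=(u_1,u_2)$ for a vector that is constant on each side, and let $\bar u=pu_1+(1-p)u_2$. Put $g_i(z)=z/(z+T_i)$.

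Let $s^*$ be the largest solution of $s^*_i=g_i(r\bar s^*)$. For $G_M=K_n$, the survival vector is constant on each side and $(Ms)_j=\bar s+O(1/n)$. So each of its limit points solves this system. Theorem~\ref{thm:main} and Lemma~\ref{lem:id} give $\limsup f(G_R,K_n;r)\le\bar s^*$ and $\bar s^*>0$. Put $z=r\bar s^*$. Then $z\ne1$, since $z=1$ would give $1/r=\bar s^*=p^2+(1-p)^2$.

Let $\nu$ be a rational number of small absolute value. For infinitely many $n$ there is an $(n/2)$-regular graph $G_M$ in which each node of the first side has a fraction $(1-\nu)(1-p)$ of its neighbours on the other side, and each node of the second side has a fraction $(1-\nu)p$ on the other side. To build it, place a connected regular graph on each side and a biregular graph between the sides. Its matrix acts by $(Mu)_i=\bar u+\nu(u_i-\bar u)$.

Let $u=F_0(s^*)$ for this graph. Then $u=s^*+O(\nu)$ and $\bar u=\bar s^*+\gamma\nu+O(\nu^2)$, where
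\[
\gamma=rp(1-p)\bigl(g_1'(z)-g_2'(z)\bigr)(s_1^*-s_2^*).
\]
We have $s_1^*\ne s_2^*$, and $g_1'(z)=g_2'(z)$ only if $z^2=T_1T_2=1$. So $\gamma\ne0$. Fix a small $\nu$ with $\gamma\nu>0$. Then $\bar u>\bar s^*$, and $(Mu)_i-(Ms^*)_i=\gamma\nu+O(\nu^2)>0$. Hence $F_0(u)\ge F_0(s^*)=u$, and so $s\ge u$. Theorem~\ref{thm:main} gives $\liminf f(G_R,G_M;r)\ge\bar u>\bar s^*$.
\end{proof}

\section{An Approximation Algorithm}\label{sec:alg}

The schemes of \cite{D14,MNRS} simulate the process and rely on a polynomial bound for its absorption time. Theorem~\ref{thm:main} allows us to avoid simulation.

\begin{thm}\label{thm:alg}
Fix a rational $r>1$ and a function $d_0(n)=\omega(\log^2n)$. For every $\varepsilon>0$ there is a deterministic polynomial-time algorithm that approximates $f(G_R,G_M;r)$ within a factor $1\pm\varepsilon$, given any resident graph with rational weights and any regular mutant graph of degree at least $d_0(n)$.
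\end{thm}

\begin{proof}
The algorithm computes the temperatures and outputs the average entry of $F_\sigma^k(\mathbf 1)$, for constants $\sigma$ and $k$ chosen below.

In the branching process of Section~\ref{sec:def}, let each living particle receive marks at rate $\sigma$. By induction, $F_\sigma^k(\mathbf 1)_j$ is the probability that the family of a particle at $j$ reaches generation $k$ or has a mark in an earlier generation. In particular, the family has a mark with probability at most $x_j=s_j^\sigma$. The probability that $k$ births occur before any mark is at most $(r/(r+\sigma))^k$. Hence
\[
x_j\le F_\sigma^k(\mathbf 1)_j\le x_j+\Bigl(\frac r{r+\sigma}\Bigr)^k .
\]
By Lemma~\ref{lem:dec}(c) and Theorem~\ref{thm:main}, the output is within $5\sigma^{1/3}+(r/(r+\sigma))^k+o(1)$ of $f$. Also $f\ge1-1/r-o(1)$. So we can choose $\sigma$, then $k$, then $n_0$, such that the relative error is at most $\varepsilon/2$ for $n\ge n_0$. The map $F_\sigma$ is $(r/\sigma)$-Lipschitz in the maximum norm, so rounding the iterates to a suitable constant precision adds a relative error of at most $\varepsilon/2$. For $n<n_0$, the algorithm solves the $2^n$ linear equations for $f(S)$ exactly.
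\end{proof}

\section{Conclusions and Open Problems}

For advantageous mutants on a regular graph of degree $\omega(\log^2n)$, the resident graph affects the limiting fixation probability only through its temperatures. The guarantee $1-1/r$ is therefore not special to the clique. It needs neither density nor expansion, and the game has many sparse asymptotic equilibria.

We do not know the exact degree requirement. Theorem~\ref{thm:nash}(b) shows that the degree must tend to infinity, and we conjecture that this is enough for Theorem~\ref{thm:main}. Our proof uses the stronger assumption in Lemmas~\ref{lem:piece}, \ref{lem:surv} and \ref{lem:take}. A second problem is to determine the irregular or directed mutant graphs for which the formula remains valid. Finally, Theorem~\ref{thm:main} reduces the mutants' best response within our class of regular graphs to maximizing $\bar s$. It would be interesting to describe the maximizers.

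\end{document}
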